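\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\osc}{osc}
\newcommand{\one}{\mathbf 1}
\newcommand{\pl}{\preccurlyeq}

\title{Exact Welfare Loss and Sharp Efficiency Thresholds\\ for Quadratic Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ agents with i.i.d.\ private values use the quadratic-transfers
mechanism to choose among a fixed number $m$ of alternatives with distinct expected
values. For bounded values, a support condition and a fixed price $c$ of votes, Eguia et
al.\ (2023) proved that symmetric equilibria are asymptotically efficient. How much
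welfare is lost, and how far does efficiency extend? We show that in their setting a large
game has exactly one equilibrium, with total welfare loss asymptotic to
$2c\frac{m-1}{m}\log n$. With unbounded values, all equilibria remain asymptotically
efficient if the range $R$ of an agent's values satisfies $Ee^{\lambda\sqrt R}<\infty$ for
some $\lambda>\frac{m-2}{m-1}\sqrt{8/c}$. For every $m\ge3$ this threshold cannot be
lowered. With values in $[0,1]$, the price $\gamma/\log^2n$ with $\gamma>2$ makes the
total loss of the group vanish at rate $1/\log n$. In the worst case over distributions,
no choice of prices improves on this rate or on the constant obtained as
$\gamma\downarrow2$.
\end{abstract}

\section{Introduction}

Suppose that a large group must pick one of several alternatives, and that only its
members know what each alternative is worth to them. Under the quadratic-transfers
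mechanism (QTM), each member buys votes for or against each alternative at a quadratic
cost. Her payment is shared among the others, and a lottery that favors alternatives with
large vote totals makes the choice. The mechanism balances its budget and needs no
knowledge of the prior. A group that considers adopting it will want to know how much
welfare it gives up, whether a few members with very intense preferences can derail it,
and what a vote should cost.

Eguia, Immorlica, Lalley, Ligett, Weyl and Xefteris (2023) established the basic
efficiency result. They take types that are i.i.d.\ on $[0,1]^m$, with distinct means and
with support meeting each positive coordinate axis, and they hold the price fixed. They
prove that in every symmetric Bayes-Nash equilibrium the best alternative is chosen with
probability tending to one. Their theorem gives no rate, and does not address uniqueness,
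asymmetric equilibria, unbounded values or the choice of price.

More is known for two alternatives. Lalley and Weyl (2018) study binary quadratic voting,
proposed by Weyl (2013), with bounded values and an outcome rule that is deterministic
outside a bounded interval. They describe the symmetric equilibria of large games and
conjecture that these are essentially unique. When the mean value is nonzero and the rule
is steep, rare ``extremists'' overturn the result with probability of order $1/n$. Monroe
and Waggoner (2024) study QTM under complete information. For two alternatives and a
suitable price, they show that the pure equilibrium is unique and errs with probability at
most $(4/G)^{2/3}$, where $G$ is the welfare gap divided by the largest individual value.
For $m$ alternatives they guarantee a $1/m$ share of optimal welfare.

In this paper we strengthen the theorem of Eguia et al.\ for every fixed number of
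alternatives. We keep independence and distinct means. We drop symmetry of the
equilibrium, identical distributions and the support condition, and we replace boundedness
by a tail condition. In their setting we prove that the equilibrium of a large game is
unique, and we compute its total welfare loss up to an additive $o(1)$. The leading term
does not depend on the distribution of values.

We also find where efficiency ends. The relevant tails are of the form
$e^{-\lambda\sqrt t}$, and we determine the critical $\lambda$ for each $m\ge3$. Above it,
all equilibria are asymptotically efficient. Below it, there are distributions with
equilibria that almost never choose the best alternative. Lowering the price is equivalent
to scaling up the values, so the same analysis tells us how cheap votes can be. For values
in $[0,1]$, a price slightly above $2/\log^2n$ sends the loss of the \emph{whole group} to
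zero, and it is asymptotically the best price in the worst case.

Two earlier ideas are central to the proofs. The first order conditions, the
multiplicative comparison of pivotalities and the sign of the best alternative's vote
total come from Eguia et al.\ (2023). The distinction between moderates and extremists
comes from Lalley and Weyl (2018), as does the insight that extremists who appear with
probability about $1/n$ can sustain everyone else's votes. Our counterexamples show that
with three or more alternatives such extremists can sustain the wrong winner.

\section{Model Assumptions and Main Results}

There are $n$ agents and a fixed number $m\ge2$ of alternatives. Agent $i$ privately
observes her type $U^i\in\mathbb R^m$. Types are independent and have finite means. Agent
$i$ chooses a vote vector $A^i\in\mathbb R^m$, possibly using private randomization. She
pays $c|A^i|^2$, where $|\cdot|$ is the Euclidean norm, and this sum is divided equally
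among the others. With $V=\sum_iA^i$, alternative $j$ is chosen with probability
\[
Q_j=q_j(V),\qquad q_j(x):=e^{x_j}\Big/\sum_ke^{x_k}.
\]
Let $V^{-i}=V-A^i$. An agent cannot affect the transfers she receives, so we omit them
from payoffs. A strategy profile is a \emph{(Bayes-Nash) equilibrium} if, for each $i$,
almost surely $A^i$ maximizes
\[
a\longmapsto \big(E\,q(V^{-i}+a)\big)\cdot U^i-c|a|^2 .
\]
We identify profiles under which each pair $(U^i,A^i)$ has the same law. The type
distributions and the price $c>0$ may depend on $n$.

Write $\ell=\log n$ and $\osc(x)=\max_jx_j-\min_jx_j$, and put
\[
R^i=\osc(U^i),\qquad S=\sum_iU^i,\qquad \mu=ES/n,\qquad d_j=\mu_1-\mu_j,\qquad
\rho_m=\frac{m-2}{m-1}.
\]
Transfers cancel, so the group's total expected welfare loss relative to the ex post
optimum is
\[
D:=E\Big[\max_jS_j-Q\cdot S\Big].
\]
The following assumptions are required for all large $n$, with constants that do not
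depend on $n$.

\begin{assumption}\label{A1}
There are constants $0<\Delta\le K$ such that $c\le K$ and
$\Delta\le\mu_j-\mu_{j+1}\le K$ for $1\le j<m$.
\end{assumption}

\begin{assumption}[reach $\theta>0$]\label{A2}
With $B:=\theta^2c\ell^2/2$, there is $\eta\in(0,1/4]$ such that
$E[R^i\one\{R^i>B\}]\le n^{-2-\eta}$ for every $i$.
\end{assumption}

The quantity $B$ is the least cost of moving the margin between two alternatives by
$\theta\ell$ votes. Assumption~\ref{A2} says that agents who might pay this much are rare.

\begin{proposition}\label{P:exist}
For every $n\ge2$ and $c>0$ an equilibrium exists.
\end{proposition}

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. The following statements hold for all
large $n$, uniformly over all equilibria.
\begin{enumerate}
\item[(a)] If $\theta\rho_m<1$, there is a constant $C$ such that, with
$\beta_n=\ell^C/n$,
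\[
P\{Q_1\le1-\beta_n\}\le\beta_n,\qquad D\le\ell^C,\qquad c\sum_iE|A^i|^2\le\beta_n .
\]
\item[(b)] If $\theta<1$, then $EQ_j=(1+o(1))\dfrac{2c\,\ell}{m\,d_j\,n}$ for each
$j\ge2$, and
\[
D=\frac{2c}{m}\bigg(\sum_{j=2}^m\log\frac{m\,d_j\,n}{2c\,\ell}+o(1)\bigg)
\sim 2c\,\frac{m-1}{m}\log n .
\]
\item[(c)] If $\theta<1$ and $R^i\le B$ almost surely for every $i$, then there is exactly
one equilibrium. It is pure, and it is symmetric if types are identically distributed.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C1}
Let types be i.i.d.\ with a fixed law $F$ whose means satisfy $\mu_1>\dots>\mu_m$.
\begin{enumerate}
\item[(i)] If $c$ is fixed and $F$ has bounded support, the conclusions of (a), (b) and
(c) hold.
\item[(ii)] If $c$ is fixed and $Ee^{\lambda\sqrt{R^1}}<\infty$, the conclusion of (a)
holds when $\lambda>\rho_m\sqrt{8/c}$, and that of (b) holds when $\lambda>\sqrt{8/c}$.
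\item[(iii)] If $F$ is supported in $[0,1]^m$ and $c=\gamma/\ell^2$, the conclusion of (a)
holds when $\gamma>2\rho_m^2$. When $\gamma>2$, those of (b) and (c) hold as well, and
$D\sim\dfrac{2\gamma(m-1)}{m\log n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) every $\theta>0$ works, and $R^i\le B$ for large $n$. In (ii),
$E[R^i\one\{R^i>B\}]=O(Be^{-\lambda\sqrt B})=O(\ell^2n^{-\lambda\theta\sqrt{c/2}})$, so
every $\theta>\sqrt{8/c}/\lambda$ works. In (iii) take $\theta=\sqrt{2/\gamma}$, so that
$B=1$.
\end{proof}

Part (i) contains Theorem 1 of Eguia et al.\ (2023). The next result shows that the
efficiency thresholds in (ii) and (iii) cannot be lowered.

\begin{theorem}\label{T2}
Let $m\ge3$. In each of the following cases there is a fixed law $F$ with
$\mu_1>\dots>\mu_m$ such that, for all large $n$, the game with i.i.d.\ types has a
symmetric equilibrium, and $EQ_1\to0$ along these equilibria.
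\begin{enumerate}
\item[(a)] The price $c$ is fixed, $0<\lambda<\rho_m\sqrt{8/c}$, and $F$ is required to
satisfy $Ee^{\lambda\sqrt{R^1}}<\infty$.
\item[(b)] The price is $\gamma/\ell^2$ with $0<\gamma<2\rho_m^2$, and $F$ is required to
be supported in $[0,1]^m$.
\end{enumerate}
\end{theorem}

The last theorem shows that Corollary~\ref{C1}(iii), with $\gamma\downarrow2$, is the best
worst-case guarantee that any prices can give.

\begin{theorem}\label{T3}
For every $m\ge2$ there is a law $F$ on $[0,1]^m$ with $\mu_1>\dots>\mu_m$ such that, for
i.i.d.\ types, any prices $c_n>0$ and any sequence of equilibria,
\[
\liminf_{n\to\infty}\,D\log n\ \ge\ \frac{4(m-1)}{m}.
\]
If $\limsup c_n\log^2n<2$, then $\liminf D>0$.
\end{theorem}

Here is the intuition for the constants. Votes sum to zero across alternatives. A losing
alternative attracts a substantial negative total only if it is pivotal with probability
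about $1/n$. Without extremists, it must therefore trail the leader by about $\ell$ votes.
Each loser then has a total near $-\ell/m$. The first order conditions say that the
welfare lost on it is $2c$ times the size of this total, which gives the leading term in
(b).

Now suppose that an inferior alternative leads. The group never votes against alternative
1 on balance, so the leader needs a total of at least $\ell$. This must be offset by the
other $m-2$ alternatives, and one of them trails by at least $\ell/\rho_m$. It can remain
pivotal only if, with probability about $1/n$, some agent is willing to close that gap
alone. This is impossible when $\theta\rho_m<1$.

\section{Proof of Theorem \ref{T1}}

The proof has six steps. Step 1 aggregates the first order conditions. Steps 2 and 3 show
that vote totals are nearly deterministic, apart from a rare single extremist; their
proofs are in the Appendix. Steps 4, 5 and 6 prove parts (a), (b) and (c).

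\medskip\noindent\textbf{Terminology and Notation.}
We write $x\lesssim y$ if $x\le Cy$, and $x\pl y$ if $x\le\ell^Cy$, for all large $n$ and
a constant $C$ that does not depend on $n$, the agent or the equilibrium. An event is
\emph{negligible} if it has probability $O(n^{-10})$. We write $E_i$ for expectation given
$(U^i,A^i)$, and $e_j$ for the $j$th unit vector. The two assumptions give
$\Delta\le B+n^{-2}$, and hence
\begin{equation}\label{sizes}
\ell^{-2}\lesssim c\lesssim1,\qquad 1\lesssim B\lesssim\ell^2,\qquad
P\{\max_iR^i>B\}\lesssim n^{-1-\eta}.
\end{equation}

Let $H(x)=\operatorname{diag}q(x)-q(x)q(x)^{\top}$ be the Jacobian of $q$, and let
$h(x)=\sum_{j\ne k}q_j(x)q_k(x)$ be its trace. Then $(Hu)_j=\sum_kq_jq_k(u_j-u_k)$, and
$1-\max_kq_k\le h\le2(1-q_j)$ for every $j$. We also have
\begin{equation}\label{shift}
q_j(x+a)\le e^{\osc(a)}q_j(x),\qquad h(x+a)\le2e^{\osc(a)}h(x).
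\end{equation}
The first bound is immediate. The second follows by summing the first over all $j$ except
one that maximizes $x_j$.

For the proof of Theorem~\ref{T2}, we carry out Steps 1--3 in a slightly more general
game. Alternative 1 bears a \emph{handicap} $z\ge0$, so that $Q=q(V-ze_1)$. In these steps
$\theta$ is arbitrary, and we consider any equilibrium in which
\begin{equation}\label{handicap}
z=0\quad\text{or}\quad EV_1\le\ell .
\end{equation}
When $H$ and $h$ appear in an expectation without an argument, they are evaluated at
$V-ze_1$. The \emph{pivotalities} are $p_{jk}=E[Q_jQ_k]$ for $j\neq k$, and
$p=Eh=\sum_{j\ne k}p_{jk}$.

\medskip\noindent\textbf{Step 1. First order conditions.}
Comparing $A^i$ with abstention, and differentiating the payoff, we get
\begin{equation}\label{foc}
c|A^i|^2\le R^i,\qquad 2cA^i=E_i[H]\,U^i .
\end{equation}
So the coordinates of $A^i$ sum to zero. Since $\osc(a)\le\sqrt2|a|$, on the event
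$\{R^i\le B\}$ we have
\begin{equation}\label{votes}
\osc(A^i)\le\theta\ell,\qquad |A^i_j|\lesssim\ell^2E_iQ_j,\qquad
\|A^i\|_1\lesssim\ell^2E_ih .
\end{equation}
Put $\tilde A^i=A^i\one\{R^i\le B\}$ and $v=\sum_iE\tilde A^i$. Then $\sum_jv_j=0$, and
$|EV-v|=o(1)$ by \eqref{foc}, \eqref{sizes} and Assumption~\ref{A2}.

Let $\tilde S=\sum_iU^i\one\{R^i\le B\}$. Multiplying the equation in \eqref{foc} by
$\one\{R^i\le B\}$, taking expectations and summing gives $2cv=E[H\tilde S]$. We always
have $|\tilde S_j-\tilde S_k|\le nB$. By Hoeffding's inequality, outside a negligible
event,
\begin{equation}\label{conc}
|\tilde S_j-\tilde S_k-n(\mu_j-\mu_k)|\le n^{2/3}\quad\text{for all }j,k.
\end{equation}
Therefore
\begin{equation}\label{agg}
\boxed{\,2cv_j=\sum_{k\ne j}p_{jk}\big(n(\mu_j-\mu_k)+O(n^{2/3})\big)+O(n^{-8}).\,}
\end{equation}
In particular,
\begin{equation}\label{signs}
v_1\ge-o(1),\qquad v_m\le o(1),\qquad |v_j|\pl nEQ_j+n^{-8}.
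\end{equation}

\medskip\noindent\textbf{Step 2. Pivotalities are small.}
Large pivotalities would produce large and concentrated vote totals. The alternatives with
negative totals would then almost never win, and nobody would pay to oppose them. This
leads to the following bound.

\begin{proposition}\label{P:piv}
$p\pl1/n$.
\end{proposition}

\noindent\textbf{Step 3. Extremists are rare.}
Call agent $i$ an \emph{extremist} if $R^i>B$ or $\osc(A^i)>1$, and a \emph{moderate}
otherwise. Let $N$ be the number of extremists, and $V^\circ$ the sum of the moderates'
votes.

\begin{proposition}\label{P:str}\leavevmode
\begin{enumerate}
\item[(i)] Moderates have $|A^i|\pl1/n$. For fixed $\theta'\le\theta$ with $0<\theta'<1$,
and large $n$, every agent with $R^i\le\theta'^2c\ell^2/2$ is a moderate.
\item[(ii)] $EN\pl1/n$.
\item[(iii)] Outside a negligible event, $|V^\circ-v|\le n^{-1/3}$.
\item[(iv)] There is an alternative $w$, the \emph{leader}, with $1-q_w(v-ze_1)\pl1/n$.
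\end{enumerate}
\end{proposition}

By (iv), coordinate $w$ of $v-ze_1$ exceeds every other coordinate by at least
$(1-o(1))\ell$. By (i)--(iii),
\begin{equation}\label{near}
P\{|V-v|>1\}\pl1/n,\qquad P\{|V^{-i}-v|>1\}\pl1/n .
\end{equation}
Independence gives $E[N(N-1)]\le(EN)^2\pl n^{-2}$. So, outside an event of probability
$O(n^{-1-\eta})$, all $R^i$ are at most $B$, $N\le1$, and
\begin{equation}\label{typical}
V=v+a+O(n^{-1/3}),
\end{equation}
where $a=0$ if $N=0$, and $a$ is the extremist's vote if $N=1$.

\medskip\noindent\textbf{Step 4. Proof of part (a).}
For the rest of this section $z=0$. Suppose that $w\ne1$. By \eqref{signs},
$v_1\ge-o(1)$, so $v_w\ge(1-o(1))\ell$. For $m=2$ this contradicts $v_1+v_2=0$. For
$m\ge3$, some $k\notin\{1,w\}$ has $v_k\le-(1-o(1))\ell/(m-2)$, and so
$v_w-v_k\ge(1/\rho_m-o(1))\ell$. Since $Q_k\le e^{V_k-V_w}$, \eqref{votes} and
\eqref{typical} give
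\[
EQ_k\lesssim n^{-1/\rho_m+o(1)}\big(1+n^{\theta}EN\big)+n^{-1-\eta}.
\]
As $1/\rho_m>\max(1,\theta)$ and $EN\pl1/n$, this is $O(n^{-1-\epsilon})$ for some
$\epsilon>0$. Then \eqref{signs} gives $v_k=o(1)$, a contradiction.

Hence $w=1$. The bound on $P\{Q_1\le1-\beta_n\}$ follows from
Proposition~\ref{P:str}(iv), \eqref{shift} and \eqref{near}. It implies
$E(1-Q_1)\pl1/n$. The realized loss is always at most
\begin{equation}\label{crude}
nB+\sum_iR^i\one\{R^i>B\}.
\end{equation}
It is at most $nB(1-Q_1)$ when \eqref{conc} holds and all $R^i\le B$. Thus $D\pl1$.
Finally, expected total payments are $\pl1/n$ for moderates, and at most
$B\,EN+n^{-1-\eta}$ for extremists. \qed

\medskip\noindent\textbf{Step 5. Proof of part (b).}
Let $\theta<1$. By Step 4, $w=1$. By Proposition~\ref{P:str}(i), only agents with $R^i>B$
are extremists. So $V=v+O(n^{-1/3})$ outside an event of probability $O(n^{-1-\eta})$.
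Writing $q_j=q_j(v)$, we obtain
\begin{equation}\label{det}
EQ_j=q_j(1+O(n^{-1/3}))+O(n^{-1-\eta}),\qquad
p_{jk}=q_jq_k(1+O(n^{-1/3}))+O(n^{-1-\eta}).
\end{equation}
For $j\ge2$ put $y_j=nd_jq_j/(2c)>0$, and let $Y=\sum_{j\ge2}y_j$. Substitute \eqref{det}
into \eqref{agg}, using $1-q_1\pl1/n$ and $1/c\lesssim\ell^2$. This gives $v_j=-y_j+o(1)$
for $j\ge2$, and hence $v_1=Y+o(1)$. The identity $q_j=q_1e^{v_j-v_1}$ becomes
\begin{equation}\label{y}
y_j+\log y_j+Y=\log\frac{nd_j}{2c}+o(1)\qquad(j\ge2).
\end{equation}
The function $y+\log y$ has derivative greater than one, so $|y_j-y_k|=O(1)$. Then
$my_j+\log y_j=\ell+O(\log\ell)$, and so $y_j\sim\ell/m$. With \eqref{det}, this proves
the formula for $EQ_j$. Summing \eqref{y} over $j\ge2$ gives
\[
mY=\sum_{j\ge2}\log\frac{m\,d_j\,n}{2c\,\ell}+o(1).
\]
Outside an event of probability $O(n^{-1-\eta})$, the realized loss is
$\sum_{j\ge2}Q_j(S_1-S_j)=2cY(1+O(n^{-1/3}))$. By \eqref{crude}, the exceptional event
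contributes $\pl n^{-\eta}$ to $D$. So $D=2c(Y+o(1))$. \qed

\medskip\noindent\textbf{Step 6. Proof of part (c).}
Now every agent is a moderate, in every equilibrium. Take two equilibria $A$ and $\hat A$.
Realize them with the same types, so that the triples $(U^i,A^i,\hat A^i)$ are independent
and $A^i,\hat A^i$ are conditionally independent given $U^i$. Let $E_i$ condition on the
$i$th triple; \eqref{foc} still holds for both profiles. We show that $A^i=\hat A^i$
almost surely. This proves uniqueness. It gives purity when applied to two copies of one
equilibrium, and symmetry when applied to a permuted copy.

Let $W=V-\hat V$ and $\bar W=EW$. Let $\Lambda\le1$ be the maximum of $1-q_1$ on the
segment from $\hat V$ to $V$. Consider the event
\[
\mathcal G=\{|V-v|\le1,\ |\hat V-\hat v|\le1,\ S_1=\max_jS_j\}.
\]
One agent moves the vote totals by $\pl1/n$ and the differences $S_j-S_k$ by at most $B$.
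So, by \eqref{conc} and Proposition~\ref{P:str}(iii), $\mathcal G^c$ is negligible even
conditionally on any one triple. On $\mathcal G$ we have $\Lambda\pl1/n$, because
$1-q_1(x)$ is at most the convex function $\sum_{j\ge2}e^{x_j-x_1}$, which is $\pl1/n$ at
both endpoints. Hence $E_i\Lambda^2\pl n^{-2}$.

The gradient of $x\mapsto q(x)\cdot u$ is $H(x)u$. Its Hessian is
\begin{equation}\label{hess}
\sum_{j\ge2}(u_1-u_j)\,q_j\,\big[H-(e_j-q)(e_j-q)^{\top}\big],
\end{equation}
which has norm $\lesssim\osc(u)(1-q_1)$. Subtracting the two first order conditions gives
$|A^i-\hat A^i|\pl E_i[\Lambda|W|]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{diff}
E|A^i-\hat A^i|^2\pl n^{-2}E|W|^2 .
\end{equation}
By independence, $E|W-\bar W|^2\pl n^{-1}E|W|^2$. Since
$E|W|^2=|\bar W|^2+E|W-\bar W|^2$, it follows that
\begin{equation}\label{varW}
E|W-\bar W|^2\pl n^{-1}|\bar W|^2 .
\end{equation}

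Summing the first order conditions gives $2c\bar W=E[(H(V)-H(\hat V))S]=E[JW]$, where $J$
is the average of \eqref{hess} over the segment, with $u=S$. We have
$\|J\|\lesssim nB\Lambda$, so $E\|J\|^2\pl1$. On $\mathcal G$ the rank-one terms in
\eqref{hess} are negative semidefinite, and $\|H\|\le2\Lambda$ on the segment. Therefore
$\bar W^\top J\bar W\le2nB\Lambda^2|\bar W|^2$ on $\mathcal G$. Using \eqref{varW} and the
negligibility of $\mathcal G^c$,
\[
2c|\bar W|^2=E[\bar W^\top J\bar W]+E[\bar W^\top J(W-\bar W)]\pl n^{-1/2}|\bar W|^2 .
\]
Since $c\gtrsim\ell^{-2}$, this forces $\bar W=0$ for large $n$. Then \eqref{varW} and
\eqref{diff} give $A^i=\hat A^i$. \qed

\section{Discussion}

The results describe three regimes. When single agents have short reach, the loss is given
by an explicit formula. With intermediate reach the formula can fail, but the best
alternative still wins. With long reach the wrong alternative can win.

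\begin{example}
Take three alternatives and i.i.d.\ types with distinct means. If types are multivariate
normal and $c$ is fixed, every equilibrium has $D\sim\frac43c\log n$, whatever the
covariance matrix. Now let types lie in $[0,1]^3$, with $c=\gamma/\log^2n$. For $\gamma>2$
the equilibrium is eventually unique and $D\sim4\gamma/(3\log n)$. For $1/2<\gamma<2$ all
equilibria are asymptotically efficient, but for some distributions $D$ does not vanish.
For $\gamma<1/2$, some distributions admit equilibria in which the best alternative almost
never wins.
\end{example}

The failure in Theorem~\ref{T2}(a) needs a third alternative. With only two, a weak moment
condition is enough for efficiency.

\begin{proposition}\label{P:two}
Let $m=2$ and fix $c>0$. Let types be i.i.d.\ with a fixed law such that $\mu_1>\mu_2$ and
$E(R^1)^{1+\delta}<\infty$ for some $\delta>0$. Then $EQ_1\to1$ along every sequence of
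equilibria.
\end{proposition}

Our analysis has limits. We assume independent types, quasilinear preferences, a fixed
number of alternatives and distinct means, including among the losers. The thresholds are
sharp in the worst case over distributions, and we do not settle the boundary cases.
Uniqueness is proved only under the boundedness condition of Theorem~\ref{T1}(c). Finally,
the price $\gamma/\log^2n$ requires the designer to know the size of the group and a bound
on the values, though nothing else about the prior.

\section*{Appendix}

We use the inequalities of Hoeffding, Chernoff, Bernstein and Bennett (see Boucheron,
Lugosi and Massart 2013, Chapter 2). We need the last two in the following form. If $X$ is
a sum of independent centered variables, each at most $b$ in absolute value, and
$EX^2\le s^2$, then for $x>0$,
\[
P\{|X|\ge x\}\le2\exp\Big(-\frac{x^2}{2s^2+2bx/3}\Big),\qquad
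P\{|X|\ge x\}\le2\Big(\frac{es^2}{bx}\Big)^{x/b}.
\]

\begin{lemma}\label{L:fix}
For i.i.d.\ types and any $b>0$, there are a handicap $z\ge0$ and a symmetric equilibrium
of the handicapped game with $EV_1\le b$, and with $EV_1=b$ if $z>0$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:exist} and Lemma \ref{L:fix}]
We use the distributional strategies of Milgrom and Weber (1985). Let $\mathcal T_i$ be
the set of laws on $\{(u,a):c|a|^2\le\osc(u)\}$ whose first marginal is the law of $U^i$.
It is convex, tight and weakly closed, hence compact. All best responses satisfy
$c|a|^2\le\osc(u)$.

The interim payoff is jointly continuous in $u$, $a$, $z$ and the other agents'
strategies. So is the regret $r(u,a)$, the shortfall from the best payoff. The laws in
$\mathcal T_i$ under which $\min(1,r)$ has integral zero form a convex set, which is
nonempty by the measurable maximum theorem. This correspondence has a closed graph, by
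tightness and locally uniform convergence of regrets. The fixed point theorem of
Glicksberg (1952) now gives Proposition~\ref{P:exist}.

For the lemma, use dominated convergence to choose $\bar z>0$ with
\[
E\Big[\min\big(1,e^{-\bar z+\sum_i\sqrt{2R^i/c}}\big)\sum_iR^i\Big]<2cb .
\]
By \eqref{foc}, every equilibrium with handicap $\bar z$ has $EV_1<b$. Apply the same
theorem on $\mathcal T_1\times[0,\bar z]$. Send a common strategy to its best responses,
and send $z$ to the point of $[0,\bar z]$ nearest to $z+EV_1-b$. Here $EV_1$ is continuous
in the strategy, by uniform integrability. A fixed point with $z=\bar z$ would have
$EV_1\ge b$. So $z<\bar z$, and the stated conditions hold.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:piv}]
Let $M=\max_jv_j$. Since $\sum_jv_j=0$, we have $M\ge0$ and $\|v\|_1\le2mM$. Multiply
\eqref{agg} by $\mu_j-\mu_1$ and sum over $j$:
\[
2c\sum_j(\mu_j-\mu_1)v_j=n\sum_{j<k}p_{jk}(\mu_j-\mu_k)^2+O(n^{2/3}p+n^{-8}).
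\]
By Assumption~\ref{A1}, $np\lesssim M+1$. It suffices to show that $M<\ell^5$ for large
$n$.

Suppose that $M\ge\ell^5$. By \eqref{votes}, $|\tilde A^i_j|\le\theta\ell$ and
$\sum_iE|\tilde A^i|^2\lesssim\ell^3np\lesssim\ell^3M$. By Bernstein's inequality, outside
a negligible event every coordinate of $\sum_i\tilde A^i$ is within $M/4$ of its mean. By
\eqref{handicap}, an alternative with $v_j=M$ bears no handicap. So for each $k$ with
$v_k\le0$, \eqref{sizes} gives $EQ_k\lesssim e^{-M/2}+n^{-1-\eta}$. By \eqref{signs},
$v_k=o(1)$ for these $k$. But then $M\le\sum_{k:v_k\le0}|v_k|=o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:str}]
(i) By \eqref{votes} and Proposition~\ref{P:piv},
\[
P\{\osc(A^i)>1\}\le P\{R^i>B\}+E\|\tilde A^i\|_1\le1/2 .
\]
Since $A^i$ is independent of $V^{-i}$, \eqref{shift} gives
$Eh(V^{-i}-ze_1)\le4e\,p$. Applying \eqref{shift} again, and \eqref{votes}, we get
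\begin{equation}\label{boot}
\|A^i\|_1\pl e^{\osc(A^i)}/n\qquad\text{on }\{R^i\le B\}.
\end{equation}
This proves the bound for moderates. If $R^i\le\theta'^2c\ell^2/2$, then
$\osc(A^i)\le\theta'\ell$, and \eqref{boot} gives $\|A^i\|_1\pl n^{\theta'-1}$. So $i$ is
a moderate.

(ii) Let $N'$ count the extremists with $R^i\le B$. Each has $E_ih\gtrsim\ell^{-2}$ by
\eqref{votes}, so $EN'\lesssim\ell^2E[N'h]$. Using $N'\le n$, we first get $EN'\pl1$. Put
$L=\ell^2+6EN'$. Since $N'$ is a sum of independent indicators, Chernoff's bound gives
$P\{N'\ge L\}\le2^{-L}$. Hence $E[N'h]\le Lp+n2^{-L}\pl1/n$, and $EN'\pl1/n$. Finally,
$E[N-N']\lesssim n^{-1-\eta}$.

(iii) We have $|EV^\circ-v|\le\theta\ell\,EN'\pl1/n$. The vector $V^\circ$ is a sum of $n$
independent terms of size $\pl1/n$, so Hoeffding's inequality gives the claim.

(iv) By (ii) and (iii), $|V-v|\le1$ with probability at least $1/2$. So \eqref{shift}
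gives $h(v-ze_1)\lesssim p\pl1/n$. Now use $1-\max_kq_k\le h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We use a handicap to keep alternative 1 out of contention, and then show that the handicap
must be zero.

\emph{The distribution.} In case (a), choose $\theta>1/\rho_m$ with
$\lambda_0:=\sqrt{8/c}/\theta>\lambda$, and let $T$ satisfy
$P\{T>t\}=e^{-\lambda_0\sqrt t}$ for $t\geq0$. In case (b), let
$\theta=\sqrt{2/\gamma}>1/\rho_m$ and $T\equiv1$. Put $g=\theta\ell$. Fix
$0<\epsilon\le1/(100m)$ such that
\begin{equation}\label{eps}
\rho_m(1-5\epsilon)\theta\ge1+2\epsilon .
\end{equation}

With probability $1-\pi$ an agent is \emph{ordinary}. Her type is then drawn from a fixed
law on $[0,1/(4\theta^2)]^m$ whose means are strictly decreasing and satisfy
$d_2<\epsilon d_3$. With probability $\pi$ she is a \emph{zealot} for an alternative $k$,
drawn uniformly from $\{2,\dots,m\}$ independently of $T$. A zealot values alternative 1
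at $0$, alternative $k$ at $T$, and all others at $\epsilon T$. Choose $\pi>0$ so small
that the means of the mixture $F$ are also strictly decreasing, with $d_2<\epsilon d_3$.
This $F$ meets the moment or support requirement.

Let $G=\sqrt{2T/c}$. In case (a), $P\{G>sg\}=n^{-2s}$, and in case (b), $G=g$. In both
cases Assumption~\ref{A2} holds with reach $(1+\epsilon)\theta$ and $\eta=\epsilon$, so
from now on $B=(1+\epsilon)^2cg^2/2$. Also,
\begin{equation}\label{many}
P\{G\ge(1-\epsilon)g\}\ge n^{-2+2\epsilon}.
\end{equation}

Take the equilibrium of Lemma~\ref{L:fix} with $b=\epsilon\ell/2$. It satisfies
\eqref{handicap}, so Steps 1--3 apply, and $-o(1)\le v_1\le\epsilon\ell/2+o(1)$. Ordinary
agents are moderates, by Proposition~\ref{P:str}(i) with $\theta'=1/2$. The leader $w$ is
not 1, since otherwise $\sum_jv_j=0$ would force $v_1\ge(1-o(1))\ell(m-1)/m$. Hence
$EQ_1\to0$. It remains to prove that $z=0$ for all large $n$.

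\emph{The leader is far ahead.} Let $k$ maximize $v_k$ among $k\notin\{1,w\}$, and suppose
that $v_w-v_k<(1-5\epsilon)g$. We have $v_w+v_k\ge-\max(v_1,0)$. This is clear if
$v_k\ge0$, and it follows from $\sum_jv_j=0$ otherwise. Consider the vote
$a=(1-3\epsilon)\frac g2(e_k-e_w)$. In $v+a$, coordinate $k$ exceeds coordinate $w$ by at
least $2\epsilon g$. It exceeds coordinate 1 by at least
$\epsilon g-\frac32\max(v_1,0)\ge\epsilon\ell/4-o(1)$, and any other coordinate by at
least $g/4$. By \eqref{near}, this vote elects $k$ with probability $1-o(1)$.

For a zealot for $k$ with $G\ge(1-\epsilon)g$, the vote costs
$T(1-3\epsilon)^2g^2/G^2\le(1-2\epsilon)T$. It therefore pays her at least
$(2\epsilon-o(1))T$. A vote of oscillation at most one elects $w$ with probability
$1-o(1)$, and pays her at most $(\epsilon+o(1))T$. So all these zealots are extremists. By
\eqref{many}, $EN\gtrsim n^{-1+2\epsilon}$, contrary to Proposition~\ref{P:str}(ii). Thus
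\begin{equation}\label{lead}
v_w-v_k\ge(1-5\epsilon)g\qquad\text{for all }k\notin\{1,w\}.
\end{equation}
Since $(m-1)v_w=\sum_{k\notin\{1,w\}}(v_w-v_k)-v_1$, \eqref{eps} now gives
\begin{equation}\label{lead2}
v_w-v_j\ge(1+\epsilon)\ell\qquad\text{for all }j\ne w .
\end{equation}
Suppose that $z>0$ for infinitely many $n$. For these $n$, $v_1=\epsilon\ell/2+o(1)$. We
derive a contradiction.

\emph{The case $m\ge4$.} Take the inner product of $v$ with
$\sum_{k\notin\{1,w\}}(e_w-e_k)$, a vector of squared norm $(m-2)(m-1)$. By \eqref{lead},
\[
|v|\ge\sqrt{\rho_m}\,(1-5\epsilon)g\ge\sqrt{2/3}\,(1-5\epsilon)g .
\]
In \eqref{typical}, $a$ is zero or a zealot's vote. So $|a|\le(1+\epsilon)g/\sqrt2$ and
$a_1\le0$, by \eqref{foc}. On that event, therefore, $|V|\ge g/20$ and
$V_1\le\epsilon\ell$. As $V$ sums to zero, $\max_jV_j\ge|V|/(2m)\ge2\epsilon\ell$, and so
$Q_1\le n^{-\epsilon}$. If moreover $N=0$, then $Q_1\lesssim n^{-1-\epsilon}$ by
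\eqref{lead2}. Hence
$EQ_1\lesssim n^{-\epsilon}EN+n^{-1-\epsilon}\pl n^{-1-\epsilon}$. By \eqref{signs},
$v_1=o(1)$, a contradiction.

\emph{The case $m=3$.} Here $w=2$, by \eqref{signs} and \eqref{lead2}. By \eqref{near}, a
zealot for 2 with $T\le B$ can gain only $\pl1/n$ over abstaining, so she is a moderate.
Thus an extremist $i$ with $R^i\le B$ has type $T(0,\epsilon,1)$. We claim that her vote
$a$ satisfies
\begin{equation}\label{jump}
-a_1\le v_1+3\log\ell,\qquad a_3-a_2\ge v_2-v_3-3\log\ell .
\end{equation}
Suppose that the first inequality fails. Since $Q_1\le e^{V_1}$, \eqref{near} gives
$E_iQ_1\lesssim\ell^{-3}$. Then $a_1=o(1)$ by \eqref{votes}, which is absurd. Suppose that
the second fails. Since $Q_3\le e^{V_3-V_2}$, we get $a_3=o(1)$ in the same way. As
$a_1\le0$, we then have $a_2-a_1=-2a_1-a_3\ge-o(1)$. So $E_iQ_1\pl1/n$ by \eqref{lead2}
and \eqref{near}, and $a_1=o(1)$. This would make $i$ a moderate. The claim follows.

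Put $x=(v_1+3\log\ell)/(v_2-v_3-3\log\ell)$ and $r_{jk}=E_i[Q_jQ_k]$. By \eqref{jump},
$-a_1\le x(a_3-a_2)$. By \eqref{foc}, this reads
\[
\epsilon r_{12}+r_{13}\le x\big(r_{13}+2(1-\epsilon)r_{23}-\epsilon r_{12}\big).
\]
Multiply by the indicator that $i$ is an extremist with $R^i\le B$, take expectations, and
sum over $i$. This replaces $r_{jk}$ by $E[N'Q_jQ_k]$, with $N'$ as in the proof of
Proposition~\ref{P:str}. We have $E[N'Q_jQ_k]=p_{jk}+O(n^{-1-\epsilon})$. Indeed, the
event $N'=0$ contributes $O(n^{-1-\epsilon})$ to $p_{jk}$, by \eqref{typical} and
\eqref{lead2}, and $E[N'(N'-1)]\pl n^{-2}$. So the numbers $P_{jk}=nd_3p_{jk}/(2c)$
satisfy
\begin{equation}\label{ratio}
\epsilon P_{12}+P_{13}\le x\big(P_{13}+2(1-\epsilon)P_{23}-\epsilon P_{12}\big)+o(1).
\end{equation}

Let $\delta=d_2/d_3<\epsilon$. By \eqref{agg} and Proposition~\ref{P:piv}, up to errors
$o(1)$,
\[
v_1=\delta P_{12}+P_{13},\qquad v_2=(1-\delta)P_{23}-\delta P_{12},\qquad
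v_2-v_3=P_{13}+2(1-\delta)P_{23}-\delta P_{12}.
\]
Also $v_2-v_3=2v_2+v_1\le3v_2\le3P_{23}+o(1)$. So \eqref{ratio} implies
\[
v_1\le x\big(v_2-v_3-2(\epsilon-\delta)P_{23}\big)+o(1)
\le\big(1-\tfrac23(\epsilon-\delta)+o(1)\big)v_1 .
\]
This is impossible, since $v_1\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $F$ put mass $1/2$ on the type $u^\circ$ with $u^\circ_j=1-(j-1)/m$, mass $1/(4m)$ on
$u^*=(0,1,\dots,1)$, and the remaining mass $\pi_0$ on the zero vector. Its means are
strictly decreasing. It suffices to show that along any subsequence on which $D\to0$,
\begin{equation}\label{goal}
D\ge(2-o(1))\frac{m-1}{m}\,c\ell\qquad\text{and}\qquad c\ell^2\ge2-o(1).
\end{equation}
The price is arbitrary here, so from Steps 1--3 we use only \eqref{foc}. Write
\[
\sigma=c^{-1/2},\qquad v=EV,\qquad g=\min_{k\ge2}(v_1-v_k),\qquad f=E(1-Q_1).
\]
By Hoeffding's inequality, $nf\lesssim D+o(1)$, so $f=o(1/n)$.

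\emph{Votes are concentrated.} The zero type abstains, so
$Eq(V^{-i})=E[Q\one\{U^i=0\}]/\pi_0$. Comparing equilibrium play with abstention gives
$cE|A^i|^2\le E[Q\cdot Z^i]$, where $Z^i=U^i-\mu\one\{U^i=0\}/\pi_0$. The $Z^i$ are
i.i.d., bounded and centered. By Hoeffding's inequality,
\begin{equation}\label{pay}
c\sum_iE|A^i|^2\le E\Big[(Q-e_1)\cdot\sum_iZ^i\Big]\lesssim n^{2/3}f+n^{-9}
\lesssim n^{-1/3}.
\end{equation}
By Chebyshev's inequality, $V$ and $V^{-1}$ lie within $\sigma n^{-1/8}$ of $v$ with
probability $1-o(1)$.

\emph{Lower bounds on the lead.} By \eqref{foc}, $2cv_1=E[Q_1(S_1-Q\cdot S)]\le D$. Since
$v$ sums to zero, $v_1\ge(m-1)g/m$. Concentration gives
$f\ge\frac12(1+e^{g+o(\sigma)})^{-1}$, and therefore
\[
\ell\le g+o(\sigma)\le\sigma^2D+o(\sigma).
\]
In particular $\sigma\to\infty$. The equilibrium payoff of type $u^*$ is at most
$4mf=o(1)$. Suppose that $g\le(1-2\epsilon)\sqrt2\,\sigma$ for a fixed
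$\epsilon\in(0,1/2)$, and let $k$ attain the minimum in $g$. If agent 1 has type $u^*$,
the vote $(1-\epsilon)\sigma(e_k-e_1)/\sqrt2$ pays her $1-(1-\epsilon)^2-o(1)$, a
contradiction. So $g\ge(\sqrt2-o(1))\sigma$, and hence also $g\ge(1-o(1))\ell$. This
proves the first part of \eqref{goal}. The second will follow once we show that
$g\le(1+o(1))\ell$.

\emph{An upper bound on the lead.} Suppose that $g\ge(1+4\epsilon)\ell$ along a
subsequence, where $0<\epsilon<1/4$. Put $t=\sigma/n^2$ and
$\Gamma=q_1(V)-q_1(V-te_1)\in[0,1]$. Lowering $A^i_1$ by $t$ costs agent $i$ at most
$E_i\Gamma$ in outcome value. If $A^i_1\ge t$, it saves her at least $ctA^i_1$. So in all
cases $A^i_1\le t+\sigma^2E_i\Gamma/t$, and $v_1\le\sigma/n+n^3\sigma E\Gamma$. As
$v_1\ge g/2\ge\sigma/2$, we get $E\Gamma\gtrsim n^{-3}$. We finish by showing that
$E\Gamma=o(n^{-3})$.

Let $\kappa=\epsilon/72$. Call a vote \emph{large} if $|A^i|>\kappa\sigma$, and let $L$ be
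the number of large votes. By \eqref{pay}, $EL=o(1)$. Type $u^\circ$ pays at most
$E[1-q_1(V^{-i})]\le f/\pi_0$, so only type $u^*$ casts large votes. Her payoff is
nonnegative, so a large vote has $E_i(1-Q_1)\ge\kappa^2$. Hence
\[
\kappa^2EL\le E[L(1-Q_1)]\le f+E[L(L-1)]\le f+(EL)^2,
\]
which gives $EL=o(1/n)$. Type $u^*$ would gain $E_i\Gamma$ in outcome value by lowering
$A^i_1$ by $t$. So for her $E_i\Gamma\le c(2\sigma t+t^2)\le3n^{-2}$. It follows that
\[
E[\Gamma\one\{L\ge1\}]\le3n^{-2}EL=o(n^{-3}).
\]

When $L=0$, $V$ equals the sum of the votes that are not large. The mean of this sum is
within $\sigma EL=o(\sigma)$ of $v$. Apply Bennett's inequality to each coordinate, with
$b=2\kappa\sigma$, $x=\epsilon\sigma/3$ and $s^2\lesssim\sigma^2n^{-1/3}$. Here $x/b=12$.
So on $\{L=0\}$, outside an event of probability $O(n^{-4})$, we have
$V_1-V_k\ge(1-\epsilon)g$ for all $k\ge2$. In that case, since $t\le g/n^2$,
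\[
\Gamma\le m\,t\,e^{t-(1-\epsilon)g}\le m\,n^{-2}g\,e^{-(1-2\epsilon)g}=o(n^{-3}),
\]
because $(1-2\epsilon)(1+4\epsilon)>1$. Thus $E\Gamma=o(n^{-3})$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:two}]
Put $\xi_i=U^i_1-U^i_2$, $x_i=A^i_1-A^i_2$ and $M=nd_2E[Q_1Q_2]/c$. By \eqref{foc},
$cx_i=\xi_iE_i[Q_1Q_2]$ and $x_i^2\le2|\xi_i|/c$. Fix $0<\epsilon<1/4$, and choose $L$
with $E[|\xi_i|\one\{|\xi_i|>L\}]\le\epsilon d_2$. Let $t=n^{1/(1+\delta)}$. The moment
condition gives $P\{\max_i|\xi_i|>t\}\to0$. Define
\[
X=\sum_ix_i\one\{|\xi_i|\le L\},\qquad X'=\sum_i|x_i|\one\{L<|\xi_i|\le t\}.
\]
Then $|V_1-V_2-X|\le X'$ with probability $1-o(1)$. By the inequalities of Hoeffding and
Bernstein, outside a negligible event,
\[
\sum_i\xi_i\one\{|\xi_i|\le L\}\ge nd_2/2,\qquad
\sum_i|\xi_i|\one\{L<|\xi_i|\le t\}\le2\epsilon nd_2 .
\]
Both sums are $O(n^2)$ in absolute value. Summing the first order conditions therefore
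gives $EX\ge M/2-o(1)$ and $EX'\le2\epsilon M+o(1)$. It also gives
$\sum_iE[|x_i|\one\{|\xi_i|\le L\}]\le LM/d_2$. The terms of $X$ are independent and
bounded, so $E|X|$ and the variance of $X$ are both $O(M)$.

If $M$ were bounded along a subsequence, $V_1-V_2$ would be tight. Then $E[Q_1Q_2]$ would
be bounded away from zero, contradicting the boundedness of $M$. So $M\to\infty$. By the
inequalities of Chebyshev and Markov, $X\ge3M/8$ and $X'\le M/4$ with probability at least
$1-8\epsilon-o(1)$. Hence $\liminf EQ_1\ge1-8\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

\end{document}
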